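\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{The price of bounded memory in context tree prediction and compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a sequence predictor loses when it cannot keep its whole context trie. The predictor has $M$ bits of memory and competes under logarithmic loss, on an individual sequence of length $n$, with the best context tree having $S$ leaves and arbitrary depth. Suppose that $S$ is at least logarithmic in $n$ and that the tree fits in memory with a polylogarithmic factor to spare. Then, up to logarithmic factors, the minimax regret is $Sn/M$ for deterministic predictors and $S\sqrt{n/M}$ for randomized predictors. Thus flushing the trie when it is full is the best deterministic policy, randomized forgetting is polynomially better, and the regret of context tree weighting requires nearly linear memory. Both lower bounds apply to arbitrary lossless encoders, even with polylogarithmically many passes. The randomized predictor meets its bound on every time interval, so it also tracks shifting trees.
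\end{abstract}

\section{Introduction}\label{sec:intro}

Many methods for predicting and compressing discrete sequences estimate the next symbol from a context of recent symbols. Prediction by Partial Matching (PPM) \cite{Cleary1984} and Context Tree Weighting (CTW) \cite{Willems1995} are the standard examples. With no limit on depth \cite{Willems1998}, CTW comes within $O(S\log n)$ of the code length of every context tree with $S$ leaves. Its trie, however, grows linearly with the sequence length $n$, however small $S$ is. An implementation must eventually cap the depth, discard nodes or start again.

Raj and Kalyani \cite{Raj2017} asked for a predictor that is trained online, keeps a trie of bounded size and follows a source that changes. They cap the depth, combine PPM predictors of several orders by discounted exponential weights, and compare methods by accuracy and number of trie nodes. Their guarantee is relative to the orders that were kept. This leaves open what the limit on the trie costs, and which nodes ought to be kept.

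Ziv and Merhav \cite{Ziv2007} and Dekel, Shalev-Shwartz and Singer \cite{Dekel2009} gave predictors with error guarantees whose trees grow slowly, but still grow with the sequence length or the number of mistakes. Randomized ways of limiting the memory of sequence models have been studied empirically \cite{Bartlett2010,Goldfarb2022}.

The closest bounds for compression are due to Gagie \cite{Gagie2007}, following Gagie and Manzini \cite{GagieManzini2007}. Gagie showed that restarting a good compressor whenever memory is full multiplies its redundancy by about $n/M$. He also proved a nearly matching lower bound using de Bruijn sequences, for Markov models that are \emph{larger} than the memory. That argument says nothing about a sparse tree which would fit in memory if only it were known.

Memory bounds for prediction with expert advice were studied by Srinivas, Woodruff, Xu and Zhou \cite{Srinivas2022}, Peng and Zhang \cite{PengZhang2023}, and Peng and Rubinstein \cite{PengRubinstein2023}. For $N$ unstructured experts and bounded losses, the optimal regret is $\sqrt{Nn/M}$ up to logarithms. The number of trees is exponential in $S$, so this gives little here. The trade-off for structured classes is raised as a question in \cite{PengRubinstein2023}.

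This paper determines the trade-off for context trees under logarithmic loss, up to logarithmic factors. Restarting gives regret about $Sn/M$, and we prove that no deterministic code does better. We then construct a randomized predictor with regret about $S\sqrt{n/M}$ and prove that this is optimal too. The upper bound covers trees of every depth and holds on every interval, hence for every discount factor at once.

Several ingredients come from elsewhere. Asking what would have happened to a candidate had it been sampled is the method of \cite{PengZhang2023,PengRubinstein2023}. Repeating a weak improvement is boosting \cite{Beygelzimer2015}. Our anchors resemble the markers used in longest prefix matching \cite{Waldvogel1997}, and their cost is bounded by the light edge count of Sleator and Tarjan \cite{Sleator1983}. Stacking predictors that never harm their input follows \cite{Kapralov2011,Daniely2019}. The randomized lower bound adapts information arguments for finding a biased coordinate with little memory \cite{Shamir2014,Dagan2018}.

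Section \ref{sec:problem} defines the problem and states the result. Section \ref{sec:model} describes which contexts are stored, and Section \ref{sec:prediction} turns them into predictions. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds.

\section{Problem Formulation}\label{sec:problem}

Fix an alphabet of size $m\ge2$. Constants may depend on $m$. The sequence $x=x_1\ldots x_n$ is arbitrary and is padded on the left with a fixed symbol. The context of length $d$ at time $t$ is $c_d(t)=(x_{t-1},\ldots,x_{t-d})$. Time $t$ \emph{visits} a string $w$ if $c_{|w|}(t)=w$. Two strings are \emph{comparable} if one is a prefix of the other. The empty string is the root.

A \emph{context tree} $T$ is a finite rooted tree in which every internal node has one child for each symbol. Each leaf $v$ carries a distribution $\theta_v$, which $T$ predicts at the visits to $v$. A tree with $S$ leaves has at most $S-1$ internal nodes, and hence depth less than $S$. For predicted distributions $q=(q_t)$ and a set $V$ of times, the loss is
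\[
\ell_V(q)=\sum_{t\in V}\ln\frac1{q_t(x_t)}.
\]

A \emph{deterministic predictor with memory $M$} carries a state of $M$ bits from one symbol to the next. Its prediction is a function of the state and the time. Its next state is a function of the state, the time and the observed symbol. A \emph{randomized} predictor is a distribution over deterministic ones, and the sequence is fixed independently of its coins. The regret is
\[
\max_x\ \max_{T\text{ with at most }S\text{ leaves}}\big(\E\,\ell_{[1,n]}(q)-\ell_{[1,n]}(T)\big).
\]
Let $R^{\rm det}(n,S,M)$ and $R^{\rm rand}(n,S,M)$ be its infima over the two kinds of predictor.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that, if $n\ge C$, $M\le cn$ and $m\log_2n\le S\le M/(C\log^{11}n)$, then
\begin{align*}
\frac{c}{\log n}\cdot\frac{Sn}{M}\ &\le\ R^{\rm det}(n,S,M)\ \le\ C\log n\cdot\frac{Sn}{M},\\
\frac{c}{\log n}\cdot S\sqrt{\frac nM}\ &\le\ R^{\rm rand}(n,S,M)\ \le\ C\log^{12}n\cdot S\sqrt{\frac nM}.
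\end{align*}
\end{theorem}

The deterministic upper bound is the known restarting argument. Mix all trees with at most $K$ leaves, using weights proportional to $2^{-\#\text{nodes}}$ and the add-one (Laplace) estimator at each leaf, and restart every $K$ symbols. On $k$ symbols, the Laplace estimator loses at most $(m-1)\ln(k+1)$ more than any fixed distribution. Each restart therefore costs $O(S\log n)$. The prediction depends only on the time and the last $2K$ symbols, so we can take $K=\Theta(M)$. The other three bounds are proved below.

\section{Model Construction}\label{sec:model}

In Sections \ref{sec:model}--\ref{sec:upper}, $n$ is a sufficiently large power of two and $L=1+\log_2n$. The parameter $K=2^a\le n$ is the largest number of leaves with which we compete. A prediction is \emph{admissible} if it gives every symbol probability at least $1/(2n)$. Uniform and Laplace predictions are admissible.

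The predictor is built from \emph{rounds}. A round works on a window $W$ of $h$ consecutive times, where $h\le n$ is a power of two. It receives admissible predictions $q$ online and tries to improve them. When analysing one round, we regard $x$ and $q$ as fixed. Let $\rho\ge1$ be the least power of two with $\rho^2K\ge h$, and put $\tau=h/\rho$. Then
\begin{equation}\label{eq:rho}
\rho\le1+2\sqrt{h/K},\qquad \tau/\rho\le K.
\end{equation}

\subsection{Episodes and chains}

For $0\le s\le\log_2\tau$, divide $W$ into \emph{blocks} of length $2^s$, numbered from $1$. Let $V(w,B)$ be the set of visits to $w$ in a block $B$. Let $\kappa^{w,B}$ be the Laplace estimator run on those visits alone. Its gain is
\[
\ell_{V(w,B)}(q)-\ell_{V(w,B)}(\kappa^{w,B}).
\]
We measure the gain by rounding each visit's contribution to a multiple of $1/n$. The measured gain has error at most $1$ and depends only on the set $V(w,B)$.

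Call $(w,B)$ an \emph{episode} if its measured gain is at least $6\ln n$. Its \emph{type} is $(s,j)$, where $2^j\le|V(w,B)|<2^{j+1}$. There are at most $L^2$ types.

Among episodes of one type in one block, comparability of contexts is an equivalence relation. Indeed, transitivity could fail only if one context were a prefix of two incomparable ones, and it would then have at least $2^{j+1}$ visits. We call the equivalence classes \emph{chains}. Episodes of distinct leaves of a tree belong to distinct chains.

\subsection{Anchors and tickets}

Sampling a context of uniformly random length would waste a factor $K$. We instead locate useful contexts in stages of increasing accuracy. For $|v|<K$ and $0\le i\le a$, let $u_i(v)$ be the prefix of $v$ of length
\[
2^i\max\big\{\lfloor|v|/2^i\rfloor-1,\ 0\big\}.
\]
Thus $|v|-|u_i(v)|<2^{i+1}$, and $u_a(v)$ is the root. Also put $u_{-1}(v)=v$.

For each type we run stages $i=a,a-1,\ldots,0$ simultaneously, with independent coins. A stage holds \emph{tickets}, each consisting of a context and an integer score. Tickets are ordered by time of issue, with ties broken by a fixed rule; later tickets are \emph{younger}. A ticket of positive score has \emph{rank} $\lfloor\log_2(\text{score})\rfloor$.

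The tickets of stage $i+1$ supply \emph{anchors} to stage $i$. Let $t$ be a visit to an anchor $u$ of stage $i$, and let $t'$ be the preceding visit to $u$. Call the visit at $t$ \emph{fresh} if $t'$ exists, $u$ has been an anchor of this stage throughout $[t',t]$, and
\[
c_{|u|+2^{i+1}}(t')\ne c_{|u|+2^{i+1}}(t).
\]
Algorithm \ref{alg:stage} gives the procedure.

\begin{algorithm}[h]
\caption{Stage $i$ for type $(s,j)$}\label{alg:stage}
\begin{algorithmic}[1]
\State \textbf{Parameter:} $p_i=1/(2^{i+1}\rho L)$
\For{each block $B$ of length $2^s$}
 \State The \emph{active} tickets are those issued before $B$ and not yet removed
 \State The anchors are the root and, if $i<a$, the strings $u_i(w)$ for contexts $w$ of active tickets of stage $i+1$
 \For{each fresh visit $t\in B$ to an anchor $u$, and each $d$ with $|u|\le d<\min\{|u|+2^{i+1},K\}$}
  \State With probability $p_i$, issue a ticket with context $c_d(t)$ and score $0$\label{step:issue}
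 \EndFor
 \For{each chain of type $(s,j)$ in $B$ that contains the context of an active ticket of this stage}
  \State Add one point to the score of the youngest such ticket\label{step:point}
 \EndFor
 \State \emph{Drop} every ticket of score $0$ that has been active for $\tau/2^s$ blocks
 \State In each rank, keep the $K$ youngest tickets and \emph{evict} the rest\label{step:evict}
\EndFor
\end{algorithmic}
\end{algorithm}

A context is \emph{monitored} in a block if it is an anchor, or the context of an active ticket, in some stage using that block length. The monitored set is fixed during the block and contains the root. For each monitored context we maintain its Laplace counts and measured gain.

\textbf{Example:} If $|v|=21$, then $u_4(v),\ldots,u_0(v)$ have lengths $0,8,16,18,20$. Once stage $3$ retains any context $w$ with $u_2(w)=u_2(v)$, stage $2$ can look for $v$ among the eight lengths $16,\ldots,23$. Finding one leaf of a tree therefore helps to find its neighbours.

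\begin{lemma}\label{lem:size}
Except with probability at most $nL^32^{-L^2}$, every stage of a round always holds at most $KL^2$ tickets of score zero. In that case it holds $O(KL^2)$ tickets and anchors in all.
\end{lemma}

\begin{proof}
At most $KL$ tickets of positive score remain after each block. Fix the coins of the stages above $i$, and suppose that they obey the bound. Then stage $i$ has at most $3KL^2$ anchors at any time. Its tickets of score zero at a given time were issued in an interval $I$ of length at most $2\tau$. We count the fresh visits in $I$.

At most $3KL^2$ of them have $t'$ before $I$. For any other, let $w$ be the longest common prefix of the two differing contexts. Then $t',t\in I$ are consecutive visits to $w$ that continue to different children. Call this a turn at $w$. Anchor lengths are multiples of $2^i$, and $|u|\le|w|<|u|+2^{i+1}$, so a turn arises from at most two anchors.

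At each node choose a child with the most visits in $I$, and call the other children light. The number of turns at $w$ is at most twice the number of visits to its light children. A light child has at most half the visits of its parent, so each time in $I$ visits at most $\log_2|I|\le L$ light nodes. There are thus at most $4\tau L$ turns, and at most $8\tau L+3KL^2$ fresh visits.

By \eqref{eq:rho}, the number of tickets issued in $I$ is a sum of independent indicators with mean at most $8K+3KL\le KL^2/6$. By the Chernoff bound it exceeds $KL^2$ with probability at most $2^{-KL^2}$. A union bound over times, types and stages completes the proof.
\end{proof}

\section{Adaptive Prediction}\label{sec:prediction}

We combine predictions by a Bayes mixture with a very uneven prior. Put $\epsilon=n^{-4}$. A \emph{mixer} starts with $\omega=\epsilon$. At each time at which it is called, it receives admissible predictions $b_t$ and $\kappa_t$, outputs
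\[
\mathrm{Mix}(b_t,\kappa_t)=\frac{b_t+\omega\kappa_t}{1+\omega},
\]
and then multiplies $\omega$ by $\kappa_t(x_t)/b_t(x_t)$. We round $\omega$ down in floating point, by a factor no smaller than $e^{-\epsilon/2}$. We round all but one output probability down to a multiple of $n^{-6}$ and give the remainder to the last symbol. This uses $O(L)$ bits, preserves admissibility, and adds at most $\epsilon/2$ to the loss of each output.

Before rounding, the ratio of the output to $b_t$ at $x_t$ is $(1+\omega_{\rm new})/(1+\omega_{\rm old})$. Over the set $V$ of times at which the mixer is called, the product of these ratios is at least $(1+\omega_{\rm final})/(1+\epsilon)$. Also,
\[
\ln\omega_{\rm final}\ge\ln\epsilon+\ell_V(b)-\ell_V(\kappa)-\epsilon|V|/2.
\]
Hence
\begin{equation}\label{eq:mix}
\ell_V(\mathrm{Mix}(b,\kappa))\le\min\{\ell_V(b),\ \ell_V(\kappa)+4\ln n\}+2\epsilon|V|.
\end{equation}

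A round has one mixer for each monitored pair $(w,B)$, and one for each $s$ that runs throughout $W$. Algorithm \ref{alg:round} computes its output.

\begin{algorithm}[h]
\caption{Output $q'_t$ of a round with input $q_t$}\label{alg:round}
\begin{algorithmic}[1]
\State $q'_t\gets q_t$
\For{$s=0,\ldots,\log_2\tau$}
 \State Let $B$ be the current block of length $2^s$, and set $q^s_t\gets q_t$
 \For{each $w$ monitored in $B$ and visited at $t$, from longest to shortest}
  \State $q^s_t\gets\mathrm{Mix}_{w,B}(q^s_t,\kappa^{w,B}_t)$
 \EndFor
 \State $q'_t\gets\mathrm{Mix}_s(q'_t,q^s_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $Y_{s,j}$ be the number of chains of type $(s,j)$, over all blocks, that contain a monitored context.

\begin{lemma}\label{lem:gain}
For every type and every outcome of the coins,
\[
\ell_W(q)-\ell_W(q')\ge\max\{0,(Y_{s,j}-4)\ln n\}-h/n^2.
\]
\end{lemma}

\begin{proof}
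First ignore the terms $2\epsilon|V|$ in \eqref{eq:mix}. Fix a block $B$ and a monitored context $w$. We claim that the output of its mixer gains at least $k\ln n$ over $q$ on $V(w,B)$, whenever there are $k\ge0$ pairwise incomparable monitored episodes at or below $w$.

If this family consists of $w$ itself, the gain is at least $6\ln n-1-4\ln n\ge\ln n$. Otherwise, apply the claim inductively to the nearest monitored descendants of $w$. Their visit sets are disjoint, and at all other visits to $w$ the mixer receives $q_t$. Its input therefore gains $k\ln n$, and \eqref{eq:mix} preserves this gain.

Apply the claim at the root, with one monitored context from each chain, and sum over blocks. This shows that $q^s$ gains $Y_{s,j}\ln n$. Applying \eqref{eq:mix} to the mixers $\mathrm{Mix}_s$ gives the stated maximum. The ignored terms total at most $2\epsilon(K+L)h\le h/n^2$.
\end{proof}

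The full predictor has one \emph{level} for each $h=n,n/2,\ldots,1$, in that order. Level $h$ divides $[1,n]$ into windows of length $h$. On each window it passes the predictions through
\[
Q=10(2m+5)L^4
\]
successive rounds with independent coins. The first level receives uniform predictions, and each later level receives the output of the preceding one. The last level gives the final prediction $\hat q$.

\begin{lemma}\label{lem:memory}
There is an implementation with $O(KL^{11})$ bits whose expected loss on any interval exceeds that of $\hat q$ by at most $1$.
\end{lemma}

\begin{proof}
Keep the last $3K$ symbols. Represent each stored string by its length and a fingerprint, namely its value as a polynomial at a random point modulo a prime between $n^8$ and $2n^8$ (See \cite{Karp1987}). With probability $1-O(n^{-4})$, no two distinct contexts of $x$ of equal length at most $3K$ have the same fingerprint.

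A ticket stores its score, its order and time of issue, and the representations of its context and of the anchor it supplies. An anchor stores the fingerprint needed to test freshness. A monitored context stores its counts, measured gain and mixer. At its first visit in a block it also records its longest monitored proper prefix. These pointers determine the comparabilities needed in Step \ref{step:point} of Algorithm \ref{alg:stage}.

Each record has $O(L)$ bits. A round has at most $L^3$ stages, so by Lemma \ref{lem:size} it needs $O(KL^6)$ bits. At most $QL=O(L^5)$ rounds run at once. If this budget would be exceeded, or a collision makes the records inconsistent, predict uniformly from then on. The implementation differs from $\hat q$ with probability at most $n^{-2}$, and its loss never exceeds $n\ln(2n)$.
\end{proof}

\section{Regret Upper Bound}\label{sec:upper}

By Lemma \ref{lem:memory}, we may analyse the algorithms with exact strings and no storage limit. Fix a round, its input, and a tree $T$ with $S\le K$ leaves. We first show that if $T$ has many episodes, then the round monitors many chains. These need not be chains of $T$.

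Fix a type and a stage $i$, and condition on the coins of the stages above it. This fixes its anchors, and hence the list of at most $2nK$ \emph{potential tickets} for which Step \ref{step:issue} tosses a coin. In Steps \ref{step:point}--\ref{step:evict}, a ticket is affected only by younger tickets. Induction from youngest to oldest gives the following property.

\begin{quote}
Issuing a ticket does not change the history of any younger ticket in its stage. The history that it would have, if issued, is determined by the coins of younger potential tickets.
\end{quote}

Call a potential ticket \emph{lasting} if it would never be dropped or evicted.

Let $U_{i-1}$ be the set of strings $u_{i-1}(v)$, other than the root, as $v$ ranges over the leaves of $T$. For $u\in U_{i-1}$, consider the lasting potential tickets of stage $i$ whose context is a leaf $v$ with $u_{i-1}(v)=u$. Let $z_i(u)$ be the oldest of them that is actually issued. Let $Z_i(u)$ count those older than $z_i(u)$, or all of them if none is issued.

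\begin{lemma}\label{lem:wait}
For every $0\le i\le a$, we have $\E\sum_{u\in U_{i-1}}Z_i(u)\le8S\rho L^2$.
\end{lemma}

\begin{proof}
Reveal the coins from youngest to oldest. Whether a potential ticket is lasting is known before its own coin is revealed. Hence, for any fixed position in the list, the probability that at least $y$ of the tickets under consideration precede it, and that none of those is issued, is at most $(1-p_i)^y$. A union bound over positions gives $\Pr(Z_i(u)\ge y)\le3n^2e^{-p_iy}$. Therefore
\[
\E Z_i(u)\le\frac{1+\ln(3n^2)}{p_i}\le2^{i+2}\rho L^2.
\]

It remains to show that $|U_{i-1}|\le2^{1-i}S$. This is clear for $i=0$. For $i\ge1$, each $u\in U_{i-1}$ has a leaf at distance at least $2^{i-1}$ below it. It therefore starts a downward path of $2^{i-1}$ internal nodes. These paths are disjoint, because the lengths $|u|$ are multiples of $2^{i-1}$. There are fewer than $S$ internal nodes, which proves the claim.
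\end{proof}

\begin{lemma}\label{lem:capture}
The number $H_{s,j}$ of episodes of type $(s,j)$ whose context is a leaf of $T$ satisfies
\[
H_{s,j}\le5L\,\E Y_{s,j}+17S\rho L^3.
\]
\end{lemma}

\begin{proof}
Write $Y=Y_{s,j}$. Call one of these episodes \emph{missed} if its chain contains no monitored context. At most $Y$ are not missed. We count the missed episodes for a fixed outcome of all coins.

For a leaf $v$ and $-1\le i\le a$, define $\lambda_i(v)=0$ if $u_i(v)$ is the root. Otherwise let $\lambda_i(v)$ be the block in which $z_{i+1}(u_i(v))$ is issued, or $\infty$ if that ticket does not exist. For $i\ge0$, the string $u_i(v)$ is an anchor of stage $i$ in every block after $\lambda_i(v)$. After $\lambda_{-1}(v)$, the leaf itself is always monitored. Since $\lambda_a(v)=0$, every missed episode of $v$ lies in one of the ranges
\[
(\lambda_i(v),\lambda_{i-1}(v)],\qquad 0\le i\le a.
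\]

Fix $v$ and $i$, and let $\beta_1<\beta_2<\cdots$ be the blocks of the missed episodes of $v$ in this range. Set aside $k=1,2$ and every $k$ with $\beta_k-\beta_{k-2}>\tau/2^s$. The differences $\beta_k-\beta_{k-2}$ sum to at most $2h/2^s$, so at most $2+2\rho\le4\rho$ indices are set aside.

To each remaining $k$ we attach a potential ticket. The anchor $u=u_i(v)$ has a visit in block $\beta_{k-2}$ that is not a visit to $v$. Otherwise the two visit sets would coincide, and $u$ would be a monitored context in the chain of $v$. The first subsequent visit to $v$ is a fresh visit to $u$, because $|v|<|u|+2^{i+1}$. It gives a potential ticket $y_k$ of stage $i$ with context $v$, in a block
\[
\alpha_k\in[\beta_{k-2},\beta_{k-1}].
\]
Each potential ticket is attached to at most two indices.

\emph{Lasting tickets.} Since $\alpha_k<\beta_k\le\lambda_{i-1}(v)$, a lasting $y_k$ is counted by $Z_i(u_{i-1}(v))$. Summed over all leaves, the number of indices with a lasting ticket is thus at most $2\sum_uZ_i(u)$.

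\emph{Other tickets.} If $y_k$ were issued, it would earn a point at every missed episode of $v$ during its active life. This is because the younger tickets would behave as they actually do, and none of them holds a context in that chain. Since $\alpha_k<\beta_k\le\alpha_k+\tau/2^s$, the ticket would not be dropped with score zero. So if it is not lasting, it would be evicted at the end of some block $e_k$, with some rank $\nu_k$.

Put $I_k=(\alpha_k,\max\{e_k,\beta_k\}]$. This interval contains $\beta_k$, and it contains at most $2^{\nu_k+1}$ missed episodes of $v$. If $e_k\ge\beta_k$, this follows from the score of $y_k$. If $e_k<\beta_k$, there are at most two such episodes.

The eviction is caused by $K$ younger tickets of rank $\nu_k$. These are actual tickets, and they earned all their points in $I_k$. Stage $i$ therefore awards at least $K2^{\nu_k}$ points in $I_k$. Consequently,
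\[
\#\{\text{missed episodes of }v\text{ in }I_k\}\le\frac2K\,\#\{\text{points awarded by stage }i\text{ in }I_k\}.
\]
A minimal subfamily of the intervals $I_k$ with the same union covers each block at most twice. Stage $i$ awards at most $Y$ points in all. Hence at most $4Y/K$ indices $k$ have a ticket that is not lasting.

Summing over the $S\le K$ leaves and the at most $L$ stages gives
\[
H_{s,j}\le Y+L(4S\rho+4Y)+2\sum_i\sum_uZ_i(u).
\]
Taking expectations and applying Lemma \ref{lem:wait} completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a randomized predictor with $O(KL^{11})$ bits of memory such that, for every sequence, every interval $I\subseteq[1,n]$ and every context tree $T$ with $S\le K$ leaves,
\[
\E\,\ell_I(\hat q)-\ell_I(T)=O\Big(SL^6\big(L+\sqrt{|I|/K}\big)\Big).
\]
\end{theorem}

\begin{proof}
We may assume that $\ell_I(T)$ is finite. Consider one round on a window $W\subseteq I$, and put $\Lambda=(2m+5)\ln n$. For every leaf $v$ and block $B$, we claim that
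\begin{equation}\label{eq:decomp}
\ell_{V(v,B)}(q)-\ell_{V(v,B)}(T)\le\Lambda\big(1+\#\{\text{episodes }(v,B'):B'\subseteq B\}\big).
\end{equation}
If $B$ is a single time, this follows from admissibility. If $(v,B)$ is not an episode, the left side is at most $6\ln n+1+(m-1)\ln(n+1)\le\Lambda$. Otherwise, add the bounds for the two halves of $B$; the episode $(v,B)$ accounts for the extra $\Lambda$.

Let $G=\ell_W(q)-\ell_W(T)$ and $G'=\ell_W(q')-\ell_W(T)$. Lemma \ref{lem:gain} gives $\E Y_{s,j}\le5+(G-\E G')/\ln n$. Sum \eqref{eq:decomp} over the leaves and the $\rho$ blocks of length $\tau$, and apply Lemma \ref{lem:capture}:
\[
G\le\Lambda\Big(S\rho+\sum_{s,j}H_{s,j}\Big)\le5(2m+5)L^3(G-\E G')+C_1S\rho L^6.
\]
With $\eta=1/(5(2m+5)L^3)$, this reads
\[
\E G'\le(1-\eta)G+\eta C_1S\rho L^6.
\]

The input of a round is fixed once $x$ and the coins of the preceding rounds are fixed. We may therefore iterate this inequality. Initially $G\le n\ln(2n)$, and $(1-\eta)^Q\le e^{-2L}$. Hence the output of level $h$ has expected regret $O(S\rho L^6)$ on $W$. By Lemma \ref{lem:gain}, all later levels together add at most $QLh/n^2\le1$ to the loss on $W$.

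Finally, $I$ is a disjoint union of such windows, with at most two of each length. Summing their bounds and using \eqref{eq:rho} proves the theorem, with the memory bound supplied by Lemma \ref{lem:memory}.
\end{proof}

Rounding $n$ up to a power of two and taking $K=\Theta(M/L^{11})$ gives the randomized upper bound of Theorem \ref{thm:main}. The interval guarantee also covers the non-stationary objectives of \cite{Raj2017}, here under logarithmic loss. Below, $\tilde O$ hides powers of $\log n$.

\begin{corollary}
Against a comparator that uses trees with $S_1,\ldots,S_r\le K$ leaves on consecutive segments of lengths $n_1,\ldots,n_r$, the same predictor has expected regret $\tilde O\big(\sum_kS_k(1+\sqrt{n_k/K})\big)$. For every $\gamma\in(0,1)$, every $t\le n$ and every tree with $S\le K$ leaves,
\[
\E\sum_{t'\le t}\gamma^{t-t'}\big(\ell_{\{t'\}}(\hat q)-\ell_{\{t'\}}(T)\big)=\tilde O\Big(S+\frac{S}{\sqrt{(1-\gamma)K}}\Big).
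\]
\end{corollary}

\begin{proof}
For the first claim, sum over segments. For the second, use the standard conversion from interval regret (See \cite{Yang2026}). The discounted sum is the expected regret on the last $\min\{k,t\}$ times, where $k\ge1$ is geometric with mean $1/(1-\gamma)$. Jensen's inequality finishes the proof.
\end{proof}

\section{Regret Lower Bound}\label{sec:lower}

The lower bounds hold in a wider model. A \emph{$P$-pass code with memory $M$} reads $x$ from left to right $P$ times, keeping an $M$-bit state. Each step incurs a nonnegative charge. The charge and the next state may depend on the state, symbol, position and pass. The total charge $\ell(x)$ must satisfy Kraft's inequality $\sum_xe^{-\ell(x)}\le1$. This includes predictors, and also prefix-free encoders charged $\ln2$ per output bit. No limit is placed on the decoder. Randomized codes and regret are defined as before.

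\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds whenever $m\log_2n\le S\le M$ and $PM\le cn$. Every randomized $P$-pass code with memory $M$ has regret at least
\[
\frac{cS}{\log n}\sqrt{\frac{n}{PM}},
\]
and every deterministic one has regret at least $cSn/(PM\log n)$.
\end{theorem}

\subsection{Chunks and boxes}

We use only two symbols, written $\pm1$, one of which is the padding symbol. Let $N=2^d\le n/2$, to be chosen below, and let $w$ range over the $N$ binary contexts of length $d$. Put $k=\lfloor S/(m\log_2n)\rfloor\ge1$.

Take a set $J$ of $k$ contexts, signs $\sigma_w$, and $0<\zeta\le1/2$. There is a tree $T$ with at most $1+(m-1)kd\le S$ leaves that predicts mean $\zeta\sigma_w$ at each $w\in J$ and a fair bit elsewhere. Let $n_w$ count the visits to $w$, and let $G_w$ be the sum of $x_t$ over those visits. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
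\begin{equation}\label{eq:tree}
n\ln2-\ell_{[1,n]}(T)\ge\sum_{w\in J}(\zeta\sigma_wG_w-\zeta^2n_w).
\end{equation}

Divide $x$ into $r=\lfloor n/(N+d)\rfloor$ full \emph{chunks} of length $N+d$ and one shorter, possibly empty, final chunk. Then $n/(4N)\le r\le n/N$. The last $N$ positions of a full chunk are \emph{live}. Their contexts lie inside the chunk.

For a deterministic code, let $\Pi(x)$ list the states at the start of every chunk in every pass. The sequences with a given value of $\Pi$ form a \emph{box} $\Omega_1\times\cdots\times\Omega_{r+1}$. On a box, $\ell$ is a sum of functions $\ell_i$ of the separate chunks. The logarithm of the number of boxes is at most $2PMr$.

In a full chunk, let $\xi_w$ be the symbol at the first live visit to $w$, or $0$ if there is none. Let $F$ be the number of distinct contexts at live positions. For $\theta\in[-1,1]^N$, generate a chunk sequentially as follows. The symbol at the first live visit to $w$ has mean $\theta_w$, and all other symbols are fair. The resulting law $\mathbb P_\theta$ has density $\prod_w(1+\theta_w\xi_w)$ with respect to the uniform law $\mathbb U$.

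\begin{lemma}\label{lem:source}
The following statements hold.
\begin{enumerate}
\item If the coordinates of $\theta$ are independent and symmetric, the mixture of the laws $\mathbb P_\theta$ is $\mathbb U$.
\item Under $\mathbb U$, we have $\E F\ge N/2$ and $\Pr(F\ge N/4)\ge1/3$.
\item If $\mathbb P_\theta(\Omega)>0$, then $\sum_{w:\theta_w=0}\E_\theta[\xi_w\mid\Omega]^2\le2\ln(1/\mathbb P_\theta(\Omega))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows by averaging the density. For the second, any two live positions have equal contexts with probability $1/N$, even if the contexts overlap. The number of such pairs is at least $N-F$ and has mean less than $N/2$. Now apply Markov's inequality.

For the third, let $\mu_w=\E_\theta[\xi_w\mid\Omega]$ if $\theta_w=0$, and let $\mu_w=0$ otherwise. For $y\in\{-1,0,1\}$ we have $e^{\mu_wy}\le(1+y\tanh\mu_w)\cosh\mu_w$. Every density of the above form integrates to one. Together with Jensen's inequality, this gives
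\[
\mathbb P_\theta(\Omega)e^{\|\mu\|_2^2}\le\E_\theta e^{\langle\mu,\xi\rangle}\le\prod_w\cosh\mu_w\le e^{\|\mu\|_2^2/2}.\qedhere
\]
\end{proof}

\subsection{Randomized codes}

\begin{proof}[Proof of the first bound in Theorem \ref{thm:lower}]
Let $N$ be the least power of two that is at least $2048\sqrt{PMn}$. For small $c$ we have $2k\le N\le n/2$. Choose $J$ uniformly among the sets of size $k$, and choose independent uniform signs $\sigma$ on $J$. Put $\theta=\sigma/2$ on $J$ and $\theta=0$ elsewhere. Draw the full chunks $X_1,\ldots,X_r$ independently from $\mathbb P_\theta$, and draw $X_{r+1}$ uniformly. This distribution does not depend on the code, so it suffices to bound the average regret of each deterministic code.

\emph{The gain of the tree.} By Lemma \ref{lem:source}, each chunk is uniform given $J$. On average, at least $k/2$ members of $J$ therefore have a live visit in each full chunk. Hence $\E\sum_{w\in J}\sigma_wG_w\ge rk/4$.

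Each context $c_d(t)$ is drawn from one chunk or the padding, possibly together with some of the initial fair symbols of the next chunk. It is thus independent of $J$, and $\E\sum_{w\in J}n_w=kn/N\le4rk$. Taking $\zeta=1/32$ in \eqref{eq:tree} gives
\begin{equation}\label{eq:treegain}
\E\,\ell_{[1,n]}(T)\le n\ln2-rk/256.
\end{equation}

\emph{The gain of the code.} Fix $J$, and write $H$ and $\mathcal I$ for entropy and mutual information. The subprobability $e^{-\ell}$ has product form on every box. Gibbs' inequality gives
\[
\E\,\ell(X)\ge H(\Pi)+\sum_iH(X_i\mid\Pi).
\]
Given $\sigma$, the chunks are independent, and they remain so after conditioning on a box. Therefore
\[
\sum_iH(X_i\mid\sigma)=H(\Pi\mid\sigma)+\sum_iH(X_i\mid\Pi,\sigma).
\]
Also $\mathcal I(X_i;\sigma\mid\Pi)\ge\mathcal I(X_i;\sigma)-\mathcal I(\Pi;\sigma)$. Combining these three relations with $H(\Pi)\ge H(\Pi\mid\sigma)$ yields
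\begin{equation}\label{eq:codegain}
\E\,\ell(X)\ge\sum_iH(X_i)-(r+1)\mathcal I(\Pi;\sigma)\ge n\ln2-2r\,\mathcal I(\Pi;\sigma).
\end{equation}

\emph{The information in the states.} Let $\theta'$ have values $\pm1/2$ on a set $J'$ of size $k-1$, and vanish elsewhere. Let $\pi_0$ be the law of $\Pi$ under $\theta'$. For $w\notin J'$, let $\pi_{w,\pm}$ be its law when coordinate $w$ is changed to $\pm1/2$. At a given box,
\[
\frac{\pi_{w,\pm}}{\pi_0}=\prod_{i\le r}(1\pm\mu_{i,w}/2),\qquad\mu_{i,w}=\E_{\theta'}[\xi_w\mid\Omega_i].
\]
Each $\mu_{i,w}$ has mean zero under $\pi_0$. Using $-\ln(1+z)\le-z+z^2$ and Lemma \ref{lem:source}, we obtain for either sign
\[
\sum_{w\notin J'}D(\pi_0\|\pi_{w,\pm})\le\frac14\E_{\pi_0}\sum_{i\le r}\sum_{w\notin J'}\mu_{i,w}^2\le\frac12H(\pi_0)\le PMr.
\]
There are at least $N/2$ choices of $w$. By the triangle inequality, Pinsker's inequality and Jensen's inequality, the total variation distance between $\pi_{w,+}$ and $\pi_{w,-}$ is at most $2\sqrt{PMr/N}$ on average over $w$.

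Independence of the signs gives $\mathcal I(\Pi;\sigma)\le\sum_{w\in J}\mathcal I(\Pi;\sigma_w\mid\sigma_{J\setminus\{w\}})$. The information about a fair sign is at most the total variation distance between the two conditional laws \cite{Lin1991}. A uniform element of the random set $J$ is, given the other elements, uniform outside them. Thus
\[
\E_J\,\mathcal I(\Pi;\sigma)\le2k\sqrt{PMr/N}\le k/1024.
\]
By \eqref{eq:treegain} and \eqref{eq:codegain}, the average regret is at least $rk/512$. This has the required order.
\end{proof}

\subsection{Deterministic codes}

Against a deterministic code, we can alter the sequence within a box so as to favour a tree without helping the code. We use the following form of \cite[Theorem 6.10]{BLM2013}. If $f$ is convex and $A$-Lipschitz in the Euclidean norm, and $\sigma$ is a vector of independent uniform signs, then for $z\ge0$,
\begin{equation}\label{eq:conc}
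\Pr\big(f(\sigma)\ge\E f(\sigma)+z\big)\le e^{-z^2/(8A^2)}.
\end{equation}

For a full chunk $y$, let $g_w(y)$ be the sum of its symbols at the live visits to $w$. Call $y$ \emph{good} if $F\ge N/4$ and $\|g\|_2^2\le12N$. Under $\mathbb U$, orthogonality of martingale increments gives $\E\|g\|_2^2=N$. A uniform chunk is therefore good with probability at least $1/3-1/12=1/4$.

\begin{lemma}\label{lem:tilt}
For a nonempty set $\Omega$ of full chunks, let $f(\sigma)=\max_{y\in\Omega}\langle\sigma,g(y)\rangle$. Then $\E f\ge0$. If all chunks in $\Omega$ are good, then
\[
\E f\ge N/8-\sqrt{96N\ln(2/\mathbb U(\Omega))}.
\]
\end{lemma}

\begin{proof}
The first claim follows by fixing any $y\in\Omega$. It implies the second unless $\mathbb U(\Omega)\ge2e^{-N/128}$, which we now assume.

Draw $\sigma$ uniformly and then draw $y$ from $\mathbb P_\sigma$. By Lemma \ref{lem:source}, $y$ is uniform. The quantity $\langle\sigma,g(y)\rangle$ equals $F$ plus a martingale with $N$ increments bounded by $1$. By Azuma's inequality, this martingale ends below $-N/8$ with probability at most $e^{-N/128}$. Hence
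\[
\Pr(f\ge N/8)\ge\mathbb U(\Omega)-e^{-N/128}\ge\mathbb U(\Omega)/2.
\]
The function $f$ is convex and $\sqrt{12N}$-Lipschitz, so \eqref{eq:conc} gives the claim.
\end{proof}

\begin{proof}[Proof of the second bound in Theorem \ref{thm:lower}]
Let $N$ be the least power of two that is at least $C_2PM$, for a large constant $C_2$. For small $c$ we have $k\le N\le n/2$. We may assume that $\ell(x)\le2n$ for every binary $x$, since otherwise the regret against a fair coin exceeds $n$.

Refine the boxes by recording $\lfloor N\ell_i\rfloor$ for every chunk, and whether each full chunk is good. The refined sets are again boxes, and $\ell$ varies by at most $2r/N$ on each. The number of possible vectors $(\lfloor N\ell_i\rfloor)_i$ is at most
\[
\binom{2nN+r+1}{r+1}\le\big(e(1+4N^2)\big)^{r+1}.
\]
The logarithm of the number of refined boxes is thus $O(r(PM+\log N))$. Draw $X$ uniformly, and let $\prod_i\Omega_i$ be its refined box. The entropy of this box is at most that logarithm. For any prescribed $\delta>0$, a large enough $C_2$ therefore gives
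\[
\E\sum_{i\le r}\ln(2/\mathbb U(\Omega_i))\le\delta rN.
\]

Independently draw uniform signs $\sigma$ on all $N$ contexts. Form $X'$ by replacing the $i$th full chunk of $X$ with a maximizer of $\langle\sigma,g(y)\rangle$ over $\Omega_i$, for each $i\le r$. Since $X'$ stays in the same box, Kraft's inequality gives
\[
\E\,\ell(X')\ge\E\,\ell(X)-2r/N\ge n\ln2-2r/N.
\]

Next we bound $\E\sum_w\sigma_wG_w(X')$. The live positions are covered by Lemma \ref{lem:tilt} and the Cauchy--Schwarz inequality. The first $d$ positions of all chunks together contribute at least $-2rd$. The other positions of the final chunk contribute zero on average, because that chunk is independent of $\sigma$. Hence, for small $\delta$ and large $C_2$,
\[
\E\sum_w\sigma_wG_w(X')\ge\frac{rN}{32}-rN\sqrt{96\delta}-2rd\ge\frac{rN}{64}.
\]

Finally, choose $J$ independently and uniformly among the sets of size $k$, and take $\zeta=1/512$. Since $n\le4rN$, the expected gain in \eqref{eq:tree} is at least
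\[
\frac kN\Big(\frac{\zeta rN}{64}-4\zeta^2rN\Big)=2^{-16}rk.
\]
Some sequence and tree therefore give regret at least $2^{-16}rk-2r/N\ge2^{-17}rk$. This has the required order, and completes the proofs of Theorems \ref{thm:lower} and \ref{thm:main}.
\end{proof}

\section{Concluding Remarks}

We determined, up to logarithmic factors, the cost of bounded memory when competing with context trees that would themselves fit in memory. Relative to the regret of CTW, a deterministic predictor pays a factor $n/M$ and a randomized one pays $\sqrt{n/M}$. Polylogarithmic regret requires $n/\mathrm{polylog}(n)$ bits even against trees with only $O(\log n)$ leaves.

Used for compression, our predictor requires the decoder to share its coins. If a nonuniform code is acceptable, Newman's argument \cite{Newman1991} removes this requirement. By Hoeffding's inequality and a union bound over the $m^n$ sequences, some list of $n^4$ coin outcomes reproduces the expected total loss to within $1$ on every sequence. The encoder chooses one of them at random and transmits its index.

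The guarantees are asymptotic, and we make no claim that the predictor is practical. The powers of $\log n$ have not been optimized, and our upper bound does not cover $S$ between about $M/\log^{11}n$ and $M$. It remains open to find the correct logarithmic factors, and to achieve the same trade-off with polylogarithmic time per symbol.

\end{document}
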